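# The Price of Agnostically Learning Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic learning of mixtures in total variation distance. Suppose that a class $\mathcal F$ has a proper $C$-agnostic learner that uses $\lambda/\varepsilon^\alpha$ samples. Ashtiani, Ben-David and Mehrabian showed that the class $\mathcal F^k$ of its $k$-mixtures has a proper $3C$-agnostic learner that uses about $k\log k/\varepsilon^2$ times as many. They asked whether the constant $3$ and the factor $\log k/\varepsilon^2$ are necessary.

For all $C\ge3$ and $\alpha,\lambda\ge1$, we construct such a class for which no proper learner of $\mathcal F^k$ beats the factor $3C$, and attaining $3C$ multiplies the number of samples by $\Omega(k\log k/\varepsilon^{3/2})$. We also show that a multiplier of $O(k\log(k/\varepsilon)/\varepsilon^{3/2})$ suffices for every class. Thus the constant $3$ and the factor $\log k$ are necessary, while the correct exponent of $1/\varepsilon$ is $3/2$. For improper learners, the same results hold with $2C$ in place of $3C$.

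## 1 Introduction

Mixtures are a standard way of building rich statistical models from simple ones. This leads to the following question:

> If a class of distributions can be learned robustly, how much accuracy and how many samples does it cost to learn its mixtures robustly?

Ashtiani, Ben-David and Mehrabian [1] gave a general upper bound. Their algorithm tries every assignment of the sample points to the $k$ components, runs the base learner on the parts, and selects one of the resulting mixtures. This multiplies the approximation factor by $3$ and the sample size by $O(k\log k/\varepsilon^2)$, where the base learner is run with failure probability $\delta/3k$. In the remarks after their main theorem, they note that the factor $k$ is needed. They leave open whether the factor $\log k/\varepsilon^2$ and the constant $3$ are needed.

We answer both questions in the agnostic setting of that theorem. As in [1], we count samples and ignore running time.

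### 1.1 Our Results

Suppose that $\mathcal F$ is $C$-agnostically learnable from $\lambda/\varepsilon^\alpha$ samples. The *overhead* is the sample complexity of $\mathcal F^k$ divided by $\lambda/\varepsilon^\alpha$, at constant failure probability. Theorems 1 and 7 give the following worst-case picture for all $C\ge3$, $\alpha\ge1$ and $k\ge2$.

| Learners for $\mathcal F$ and $\mathcal F^k$ | Optimal factor | Overhead at that factor: lower bound | Upper bound |
|---|---|---|---|
| proper | $3C$ | $\Omega(k\log k/\varepsilon^{3/2})$ | $O(k\log(k/\varepsilon)/\varepsilon^{3/2})$ |
| unrestricted | $2C$ | $\Omega(k\log k/\varepsilon^{3/2})$ | $O(k\log(k/\varepsilon)/\varepsilon^{3/2})$ |

The bounds agree up to a constant when $k\ge\varepsilon^{-\Omega(1)}$, and always up to a factor $O(\log(1/\varepsilon))$.

For example, the Gaussian applications in [1] start from a proper $3$-agnostic learner with $O(\lambda/\varepsilon^2)$ samples. They obtain a proper $9$-agnostic learner with $\widetilde O(k\lambda/\varepsilon^4)$ samples. Under this hypothesis alone, the factor $9$ cannot be lowered, and its worst-case sample complexity is $\widetilde\Theta(k\lambda/\varepsilon^{7/2})$.

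### 1.2 Related Work

To our knowledge, the overhead in [1] is the best published one for arbitrary classes. The lower bound cited there is a factor $k$, which comes from spherical Gaussians [2]. Sample compression gives a near-linear overhead for Gaussians [3], but it requires more than a base learner. List decoding has been used to pass from a class to its mixtures in private learning [4].

For finite classes, Yatracos' estimator achieves the factor $3$ (see [5]). Bousquet, Kane and Moran [6] proved that $3$ is optimal for proper learners and that improper learners achieve $2$, which is optimal by [7]. Aamand, Aliakbarpour, Chen and Silwal [8] showed that outputting a mixture of $M$ hypotheses cannot beat $3-2/M$. Kale, Shaeiri and Talwar [9] achieve the factor $2$ with $O(\log(M/\delta)/\varepsilon^2)$ samples. Substituting their selector into [1] gives the factor $2C$, still with overhead $k\log k/\varepsilon^2$. The lower bounds for finite classes do not show that the loss from selection must multiply the loss $C$ of the base learner.

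Our construction borrows two devices. Holes and spikes that make two hypotheses indistinguishable come from [6–8]. A light atom that names a distribution, and that an adversary can erase, comes from Ben-David, Bie, Kamath and Lechner [10]. We add a message carried by the positions of the spikes, which is readable in one component and disappears in the mixture. Our algorithm keeps the generate-and-select plan and the decomposition lemma of [1].

## 2 The Formal Framework

Distributions are identified with their densities with respect to a $\sigma$-finite measure, which may have atoms. We write $z_+=\max(z,0)$ and
$$d(f,g)=\int(f-g)_+=\tfrac12\|f-g\|_1,\qquad \mathrm{OPT}(\mathcal F,g)=\inf_{f\in\mathcal F}d(f,g).$$
Using the $L_1$ distance, as [1] does, only rescales $\varepsilon$. The class $\mathcal F^k$ consists of the convex combinations of $k$ members of $\mathcal F$.

**Definition.** A possibly randomized algorithm is a *$C$-agnostic learner* for $\mathcal F$ with sample complexity $m(\varepsilon,\delta)$ if the following holds for all $g$ and all $\varepsilon,\delta\in(0,1)$. From $m(\varepsilon,\delta)$ i.i.d. samples of $g$, it outputs $\hat g$ such that, with probability at least $1-\delta$,
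$$d(\hat g,g)\le C\cdot\mathrm{OPT}(\mathcal F,g)+\varepsilon .$$
It is *proper* if $\hat g$ always belongs to $\mathcal F$.

Implicit constants depend only on $C$ and $\alpha$. We use the following standard fact, obtained by applying Bernstein's inequality to $Z$ and the VC theorem to the samples that fall in $Z$.

**Fact.** Suppose that $g(Z)=O(z)$. Then $O((v+\log(2/\delta))/z)$ samples suffice, with probability $1-\delta$, to estimate within $z/1000$ the masses of all sets in a given family of subsets of $Z$ of VC-dimension $v$.

## 3 A Lower Bound for Learning Mixture Models

**Theorem 1.** *Let $C\ge3$, $\alpha\ge1$, $\lambda\ge1$ and $b\in\{2,3\}$. Let "learner" mean a proper learner if $b=3$, and an arbitrary learner if $b=2$. There is a class $\mathcal F$ with a $C$-agnostic learner of sample complexity $O((\lambda+\log(1/\delta))/\varepsilon^\alpha)$ such that, for every $k\ge2$:*

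*(a) $\mathcal F^k$ has no $C'$-agnostic learner for any $C'<bC$.*

*(b) Every $bC$-agnostic learner for $\mathcal F^k$ satisfies, for all $\varepsilon\le\varepsilon_0(C)$,*
$$m(\varepsilon,1/3)=\Omega\!\left(\frac{\lambda\, k\log k}{\varepsilon^{\alpha+3/2}}\right).$$

Some remarks:

1. One class works for all $k$ and all small $\varepsilon$.
2. The bounds apply to learners designed for this class, and not only to black-box reductions.
3. The numerical constants below are chosen for ease of checking.

Informally, a component has a sign, a faint pattern of size $\varepsilon$, and narrow spikes of mass about $\sqrt\varepsilon$. The spikes spell the name of the pattern, at about $\log k$ bits per sample that hits a spike. So $\lambda/\varepsilon^\alpha$ samples can read a name of $\lambda\varepsilon^{1/2-\alpha}\log k$ bits. In a slightly corrupted mixture, the names and the sign are hidden. A learner with the optimal factor must nevertheless find the sign. It can do so only by detecting the patterns directly, which costs $1/\varepsilon^2$ samples per bit.

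### 3.1 The Class

The class is a countable union of *blocks*, which live on disjoint domains. There is one block for each triple $(k,r,y)$ in which $k\ge2$, $r\le2^{-150}/C$ is a power of $1/2$, and $y\in\{0,1000r^2\}$. Fix a block and put
$$q=2^{120}k,\qquad N=\left\lceil\frac{\lambda r}{(1000r^2)^\alpha}\right\rceil\ge200,\qquad \tau=\begin{cases}3y/2&\text{if }b=3,\\0&\text{if }b=2.\end{cases}$$

**Lemma 2.** *There is a code $\Theta\subseteq[q]^N$ whose distinct words agree in at most $N/10$ positions, and which has at least $q^{N/40}/2$ words in every product $A_1\times\dots\times A_N\subseteq[q]^N$ with all $|A_l|\ge q/2$.*

*Proof.* Draw $\lceil q^{N/30}\rceil$ independent uniform words. Some pair agrees too often with probability at most $2q^{N/15}\cdot2^Nq^{-N/10}\le2\cdot8^{-N}$. Each product contains at least $2^{-N}q^{N/30}\ge q^{N/40}$ words in expectation. By Chernoff's bound, some product has too few words with probability at most $2^{qN}\exp(-q^{N/40}/8)<1/2$. ∎

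Call $i\in[k]$ a *carrier* if $i\le k/2$, and a *masker* otherwise. Set
$$(\Theta_i,r_i,y_i,\tau_i)=\begin{cases}\big(\Theta,\ r/(2^{121}C),\ y,\ \tau\big)&\text{for carriers},\\ \big(\{*\},\ r,\ 0,\ 0\big)&\text{for maskers}.\end{cases}$$
The bound on $r$ ensures that $y_i\le r_i/2500$. Let $\Sigma_i=\{i\}\times\Theta_i\times\mathbb N$.

**The domain.** A *cell* is a copy of a countable product of unit intervals, with the uniform probability measure. It has a coordinate $x_\theta$ for each $\theta\in\Theta\cup\{*\}$ and a coordinate $x_\sigma$ for each $\sigma\in\bigcup_i\Sigma_i$. Let $\chi_\theta(x)=\operatorname{sign}(x_\theta-1/2)$. With $j$ ranging over the signs $\{+,-\}$, the domain of the block is the disjoint union of:

- a grid of cells $Z_{il}$, for $i,l\in[k]$;
- cells $U_{ij}$ and $P_{ij}$, for $i\in[k]$;
- cells $V_{jla}$, for $l\in[N]$ and $a\in[q]$;
- one atom for each density defined below, called its *key*.

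Write $V_j=\bigcup_{l,a}V_{jla}$. For $\theta\in\Theta$, let $V_j(\theta)=\bigcup_lV_{jl\theta_l}$, and let $V_j(*)=V_j$.

**Plain densities.** For each $\theta\in\Theta_i$ there is a *plain* density $h_{ij\theta}$ of *type* $(i,j)$. On $P_{ij}$ it equals $1/40+2y_i\chi_\theta$. Its remaining mass is spread uniformly over each of the following sets.

| Set | Mass |
|---|---|
| the off-diagonal cells in row $i$ of the grid if $j=+$, or in column $i$ if $j=-$ | $1/2$ |
| $Z_{ii}$ | $2/5-2r_i$ |
| $U_{ij}$ | $1/40+r_i-\tau_i$ |
| $U_{i,-j}$ and $P_{i,-j}$ | $1/40$ each |
| $V_{-j}$ | $r_i$ |
| its key | $\tau_i$ |

**Spiked densities.** Let $\beta_i=(r_i-\tau_i)/(1/40+r_i-\tau_i)\le40r$. For $\sigma=(i,\theta,\ell)\in\Sigma_i$, the *spiked* density $f=f_{j\sigma}$, also of type $(i,j)$, is obtained from $h_{ij\theta}$ as follows.

- Delete the mass on the key of $h_{ij\theta}$ and on the *hole* $H(f)=U_{ij}\cap\{x_\sigma\le\beta_i\}$. This removes mass $r_i$.
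- Put mass $r_i/C$ on the key of $f$.
- Spread mass $(1-1/C)r_i$ uniformly on the *spike* $V_j(\theta)\cap\{x_\sigma\le r/k\}$.

Let $X(f)$ be the union of the spike and the key of $f$. For plain $f$, set $H(f)=X(f)=\emptyset$.

If $b=3$, the class $\mathcal F$ consists of all plain and spiked densities of all blocks. If $b=2$, it consists of the spiked ones only.

**Lemma 3.** *$\mathcal F$ has a $C$-agnostic learner with sample complexity $O((\lambda+\log(1/\delta))/\varepsilon^\alpha)$ whose output is always a plain or spiked density.*

### 3.2 The Hard Targets

Fix a block, and let $R,\bar y,\bar\tau$ be the averages of $r_i,y_i,\tau_i$ over $i\in[k]$. Then $r/2\le R\le r$ and $\bar y\ge y/3$.

Call $\boldsymbol\sigma\in\Sigma_1\times\dots\times\Sigma_k$ *admissible* if the words of any two carriers differ in every position. For such a tuple, consider the mixture $\frac1k\sum_if_{j\sigma_i}$. Each cell of $V_j$ receives mass at most $(1-1/C)R/(Nq)$ from the maskers. It also receives mass from at most one carrier, and this mass is at most $r_1/(kN)\le R/(CNq)$.

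Remove the total mass $R/C$ on the keys, and use it to raise every cell of $V_j$ to mass exactly $R/(Nq)$. In each cell, spread the added mass uniformly on $\{x_{\sigma_k}\le r/k\}$. We call the result $g_{j\boldsymbol\sigma}$ a *hard target of sign $j$*. By construction,
$$\mathrm{OPT}(\mathcal F^k,g_{j\boldsymbol\sigma})\le R/C.\tag{1}$$

**Lemma 4.** *If $ny^2\le kN\log q/12800$, then no test using $n$ samples finds the sign of every hard target of the block with probability at least $2/3$.*

**Lemma 5.** *Let $\hat g$ be any density if $b=2$, or any member of $\mathcal F^k$ if $b=3$. Then all hard targets $g$ of the block with $d(g,\hat g)<bR+y/6-42r^2$ have the same sign.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 1.* Lemma 3 provides the learner for $\mathcal F$.

For (a), take a block with $y=0$ and with $r$ so small that $(b-C'/C)r/2>43r^2$. Run a $C'$-agnostic learner with $\varepsilon=r^2$ and $\delta=1/3$. By (1) and Lemma 5, its output determines the sign with probability at least $2/3$. This contradicts Lemma 4, whatever the sample size.

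For (b), take the block with $25r^2<\varepsilon\le100r^2$ and $y=1000r^2$. Then $\varepsilon<y/6-42r^2$, so the learner again determines the sign. Lemma 4 gives
$$m(\varepsilon,1/3)>\frac{kN\log q}{12800\,y^2}=\Omega\!\left(\frac{\lambda\,k\log k\cdot r}{r^{2\alpha+4}}\right)=\Omega\!\left(\frac{\lambda\,k\log k}{\varepsilon^{\alpha+3/2}}\right).\qquad∎$$

*Proof of Lemma 4.* All hard targets, of either sign, give the same mass to each cell and no mass to the keys. In particular, each $U$-cell and $P$-cell gets $1/(40k)$, and each $V$-cell gets $R/(Nq)$. Let $u$ be the density that has these common masses and is constant on each cell.

Draw $\boldsymbol\sigma$ as follows. Choose the carriers' words one at a time, each uniformly among the codewords that differ everywhere from all earlier ones. By Lemma 2, any given word has conditional probability at most $p=2q^{-N/40}$. Choose the indices $\ell_1,\dots,\ell_k$ independently and uniformly from $[L]$.

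Let $Q_j$ be the resulting law of $n$ samples from $g_{j\boldsymbol\sigma}$. If $\boldsymbol\sigma'$ is an independent copy of $\boldsymbol\sigma$, then
$$1+\chi^2(Q_j\,\|\,u^{\otimes n})=\mathbb E\left(\int\frac{g_{j\boldsymbol\sigma}\,g_{j\boldsymbol\sigma'}}{u}\right)^{n}.$$
The integral is bounded independently of $L$. So the event that $\ell_i=\ell_i'$ for some $i$ contributes $o(1)$ as $L\to\infty$.

Outside that event, the two densities depend on disjoint sets of coordinates in every cell, except in the cells $P_{ij}$ of carriers with $\theta_i=\theta_i'$. If there are $Y$ such carriers, the integral equals $1+160y^2Y/k$. Put $z=160ny^2/k\le(N/80)\log q$. Fixing $\boldsymbol\sigma'$ and revealing the words of $\boldsymbol\sigma$ in order gives
$$\mathbb E\,e^{zY}\le(1+pe^z)^k\le\exp(2kq^{-N/80})\le1.001.$$
For large $L$, the $\chi^2$-divergence is therefore at most $0.01$, and $d(Q_j,u^{\otimes n})\le0.05$ for both signs. Hence $d(Q_+,Q_-)\le0.1$. A successful test would require this distance to be at least $1/3$. ∎

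*Proof of Lemma 5.* Let $W$ be the union of the $U$-, $P$- and $V$-cells of the block. Call $g^\circ=\frac1k\sum_if_i$ *balanced of sign $j$* if each $f_i$ is a plain or spiked density of type $(i,j)$.

Let $g$ be a hard target of sign $j$, and let $g^\circ$ be balanced of sign $-j$. The integral of $(g-g^\circ)_+$ has the following contributions.

- On $V_j$, $g$ has mass $R$ on a set of relative measure at most $r$, and $g^\circ$ is uniform with mass $R$. This contributes at least $R-r^2$.
- On $V_{-j}$, $g$ is uniform with mass $R$, and $g^\circ$ vanishes outside a set of relative measure at most $r$. This contributes at least $R-r^2$.
- The cells $U_{ij}$ contribute $\frac1k\sum_i(r_i-\tau_i)(1-\beta_i)\ge R-\bar\tau-40r^2$.
- Each of $P_{i,+}$ and $P_{i,-}$ contributes $y_i/k$.

Therefore
$$\int_W(g-g^\circ)_+\ge3R+2\bar y-\bar\tau-42r^2.\tag{2}$$

**The case $b=2$.** Here $\bar\tau=0$. The same contributions arise if $g^\circ$ is replaced by a hard target $g'$ of sign $-j$. The holes of $g'$ contribute a further $\sum_i\beta_i/(40k)=\frac1k\sum_ir_i(1-\beta_i)\ge R-40r^2$. So $d(g,g')\ge4R+2y/3-82r^2$, and the triangle inequality proves the lemma.

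**The case $b=3$.** The right side of (2) is at least $3R+y/6-42r^2$. So it suffices to find a balanced $g^\circ$, depending only on $\hat g$, such that every hard target $g$ satisfies
$$d(g,\hat g)\ge\int_W(g-g^\circ)_+.\tag{3}$$

Write $\hat g$ as a mixture of $k$ members of $\mathcal F$. Below, types refer to the present block. By symmetry, assume that at most $k/2$ components have sign $-$. Let $S$ be the set of $i$ for which type $(i,-)$ occurs, so that $|S|\le k/2$. Let $v_i$ be the total weight of type $(i,+)$, and put $D=\sum_i(1/k-v_i)_+$.

If $i\notin S$, then $g-\hat g$ has mass $(2/5-2r_i)(1/k-v_i)$ on $Z_{ii}$. If $i\in S$, it has mass $(1/k-v_i)/(2(k-1))$ on each of the at least $k/2$ cells $Z_{il}$ with $l\notin S$. So the grid contributes at least $D/4$ to $\int(g-\hat g)_+$.

Let $I$ be the set of $i$ for which exactly one component has type $(i,+)$. Form $g^\circ$ from these components, using arbitrary densities of type $(i,+)$ for $i\notin I$. Then $\hat g$ is at most $g^\circ$ plus a nonnegative combination of members of $\mathcal F$ of total weight
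$$w=1-\sum_{i\in I}\min(v_i,1/k).$$
There are only $k$ components, so the number of types $(i,+)$ that occur more than once is at most the number that do not occur. Hence $w\le2D$.

Every member of $\mathcal F$ has mass at most $1/10+2r\le1/8$ on $W$. Thus $\int_W(g-\hat g)_+\ge\int_W(g-g^\circ)_+-D/4$. Adding the contribution of the grid proves (3). ∎

### 3.3 Learning One Component

It remains to prove Lemma 3. The *core* of type $(i,j)$ is the union of the grid cells that it uses and the four cells $U_{i,\pm},P_{i,\pm}$. The learner is shown in Figure 1. Each step uses fresh samples, and masses are estimated by empirical frequencies.

> 1. Among the types of all blocks, choose a type $(i,j)$ whose core has the largest estimated mass. Consider only this type from now on. If $\varepsilon\ge3r_i$, output any plain density.
> 2. List the spiked densities whose keys appear in a batch of samples. Using a second batch, *nominate* a listed $f$ with the largest estimate of $g(X(f))$. If there is a nominee and its estimate of $g(H(f))$ is at most $0.6r_i$, output it.
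> 3. If $\varepsilon\ge\tau_i+y_i$, output any plain density. Otherwise, if the estimate of $g(V_j(\theta))$ is at least $r_i/2$ for some $\theta$, output $h_{ij\theta}$.
> 4. Output a plain density whose key has the largest estimated mass.
>
> **Figure 1:** The learner for $\mathcal F$.

The four steps use, respectively,
$$O\big(\log\tfrac2\delta\big),\qquad O\big(\tfrac1\varepsilon\log\tfrac2\delta\big),\qquad O\big(\tfrac1{r_i}(N+\log\tfrac2\delta)\big),\qquad O\big(\tfrac1y\log\tfrac2\delta\big)$$
samples. The last two steps draw samples only if $y=1000r^2$ and $\varepsilon<2.5y$. In that case $N/r_i=O(\lambda/y^\alpha)$ and $y\le r_i$, so the total is as claimed.

Fix $f^*\in\mathcal F$ and let $\rho=d(g,f^*)$. We show that, with probability $1-\delta$, the output $f'$ satisfies $d(g,f')\le C\rho+2\varepsilon$. Taking $f^*$ nearly optimal and rescaling $\varepsilon$ then proves the lemma.

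**The wrong type.** Every point lies in at most two cores, so the cores have VC-dimension at most $2$. We may therefore assume that their masses are all estimated within $0.01$.

Suppose that the chosen core $E'$ differs from the core $E^*$ of $f^*$. Since $f^*$ vanishes on $E'\setminus E^*$,
$$g(E^*\setminus E')\le g(E'\setminus E^*)+0.02\le\rho+0.02.$$
By the construction, $f^*(E^*\setminus E')\ge0.49$, so $\rho\ge0.23$. Also, $(f^*-f')_+$ has integral at most $0.01$ outside $E^*\setminus E'$. Hence $d(g,f')\le(\rho+0.02)+(\rho+0.01)\le3\rho$.

**The right type.** Assume now that $f'\ne f^*$ and that both have type $(i,j)$. Put
$$\zeta=r_i/1000,\qquad\kappa=r_i/C,\qquad s=(C-1)\kappa,\qquad\varepsilon'=\min(\varepsilon/C,\zeta).$$
We have $\tau_i+y_i\le\zeta$. By independence of the coordinates, every spiked $f\ne f^*$ of this type satisfies $f^*(X(f))\le\zeta$ and $f^*(H(f))\ge(r_i-\tau_i)(1-\beta_i)\ge r_i-\zeta$. Define
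$$A=\int_{H(f')}\min(g,f^*),\qquad B=\int_{X(f^*)}\min(g,f^*).$$

Pointwise, $(g-f')_+\le(g-f^*)_++(\min(g,f^*)-f')_+$. Moreover, $f^*$ can exceed $f'$ only on $H(f')$, on $X(f^*)$, on its own key, and on $P_{ij}$. So
$$d(g,f')\le\rho+A+B+(\tau_i+y_i).\tag{4}$$
The last term can be dropped if $f^*$ is spiked and $f'$ has the same word $\theta$. Since $\rho=\int(f^*-\min(g,f^*))$, we also have
$$\rho\ge\big(f^*(H(f'))-A\big)+\big(f^*(X(f^*))-B\big).\tag{5}$$

As $A,B\le r_i$, inequality (4) settles the cases $\varepsilon\ge3r_i$ and $\rho\ge2r_i$. Assume that neither holds. Then $\varepsilon'=\Omega(\varepsilon)$. Each of the sets $X(f)$, $H(f)$ and $V_j$ has $g$-mass at most $3r_i$, and so does the set of all keys. The following events hold together with the required probability.

- If the key of $f^*$ has $g$-mass at least $\varepsilon'$, it appears in the first batch of Step 2.
- All estimates in Step 2 are correct within $\zeta$. Indeed, with batches of size $n$, the expected length of the list is at most $3r_in$, and each estimate fails with probability at most $2e^{-\Omega(r_in)}$.
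- All estimates in Step 3 are correct within $\zeta$. This follows from the Fact, since the sets $V_j(\theta)$ have VC-dimension at most $N$.

Consequently, if $f^*$ is spiked and is not nominated, then one of the following holds:

(i) its key has $g$-mass less than $\varepsilon'$, and so $B\le s+\varepsilon'$;

(ii) it lost to the nominee $f$, and so $B\le g(X(f))+2\zeta\le\rho+3\zeta$.

By (4), we are done whenever $A+B+\zeta\le(C-1)\rho$. Recall that $C-1\ge2$.

*Case 1: $f'$ is spiked.* Then $A\le0.601r_i$, and the first bracket in (5) is at least $0.398r_i$.

- If $f^*$ is plain, then $B=0$ and $A+\zeta\le2\rho$.
- Under (i), (5) gives $\rho\ge0.397r_i+\kappa$. So $(C-1)\rho\ge0.794r_i+s\ge A+B+\zeta$.
- Under (ii), (5) gives $\rho\ge1.395r_i-\rho$. So $A+B+\zeta\le0.605r_i+\rho\le2\rho$.

*Case 2: $f'$ is plain and $f^*$ is spiked.* Then $A=0$ and $\rho\ge r_i-B$.

- If $f^*$ was nominated and rejected, then $\rho\ge g(H(f^*))\ge0.599r_i$. So $B+\zeta\le2\rho$.
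- Under (ii), $\rho\ge0.49r_i$. So $B+\zeta\le\rho+4\zeta\le2\rho$.
- Under (i) with $\rho\ge\kappa+\zeta$, we have $B+\zeta\le s+2\zeta\le(C-1)\rho$.

This leaves (i) with $\rho<\kappa+\zeta$. Since $\rho\ge\kappa-\varepsilon'$, we have $B\le(C-1)\rho+\varepsilon$. If $\tau_i+y_i\le\varepsilon$, then (4) suffices. Otherwise, the word $\theta^*$ of $f^*$ satisfies
$$g(V_j(\theta^*))\ge B-\varepsilon'\ge s-2\zeta\ge0.66r_i,$$
while every other word satisfies $g(V_j(\theta))\le s/10+\rho\le0.44r_i$. So Step 3 outputs $h_{ij\theta^*}$, and the last term of (4) drops out.

*Case 3: both are plain.* Then $b=3$ and $A=B=0$. By (4), we may assume that $\varepsilon<\tau_i+y_i$ and $\rho<2y$. Then $g(V_j)<2y$, so Step 4 is reached. The keys have total $g$-mass at most $4y$, so by the Fact we may assume that their masses are estimated within $y/1000$.

Let $a^*$ and $a'$ be the $g$-masses of the keys of $f^*$ and $f'$. Then $a^*\le a'+0.002y$, and hence $\rho\ge\max(a',\tau-a^*)\ge0.74y$. Away from these two atoms, $(g-f^*)_+$ has integral $\rho-a'-(a^*-\tau)_+$, and $(f^*-f')_+$ has integral $y$. Therefore
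$$d(g,f')\le\rho+y+\min(a^*,\tau)-\min(a',\tau)\le\rho+1.002y\le3\rho.$$
This proves Lemma 3 and completes the proof of Theorem 1. ∎

## 4 An Upper Bound for Learning Mixture Models

**Theorem 7.** *Let $C,\alpha,\lambda\ge1$ and $k\ge2$. Suppose that $\mathcal F$ has a $C$-agnostic learner with $m(\varepsilon,1/4)\le\lambda/\varepsilon^\alpha$ for all $\varepsilon\in(0,1)$. Then $\mathcal F^k$ has a $2C$-agnostic learner with sample complexity*
$$O\!\left(\frac{\lambda\,k\log(k/(\varepsilon\delta))}{\varepsilon^{\alpha+3/2}}\right).$$
*If the learner for $\mathcal F$ is proper, then $\mathcal F^k$ also has a proper $3C$-agnostic learner with this sample complexity.*

We need two auxiliary lemmas. The first says that selection from a finite list leaves some slack when the best candidate is far from the target. It is proved in the appendix, with no attempt to optimize the quadratic term.

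**Lemma 8.** *Let $b\in\{2,3\}$. Suppose that we are given $M\ge2$ densities, the closest of which is at an unknown distance $\gamma$ from $g$. From $O(\log(M/\delta)/\varepsilon^2)$ samples one can find, with probability $1-\delta$, a density $\hat g$ with*
$$d(g,\hat g)\le b\gamma-\gamma^2/10+\varepsilon.$$
*If $b=3$, then $\hat g$ is one of the given densities.*

The second lemma replaces the exhaustive assignment in [1]. Given a rough estimate of a component, we can simulate most of the base learner's sample and guess only the rest.

**Lemma 9.** *Let $g,G,h$ be densities with $g\ge wG$ and $d(h,G)\le\Delta$, where $w,\Delta\in(0,1]$. Let $m=m(\eta,1/4)$. Given $h,w,\Delta,\eta$ and $\lceil8m/w\rceil$ samples from $g$, one can list at most $(e/(w\Delta))^{16\Delta m}$ outputs of the learner for $\mathcal F$. With probability at least $1/2$, one of them is within $C\cdot\mathrm{OPT}(\mathcal F,G)+\eta$ of $G$.*

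*Proof.* Draw $m$ synthetic points from $h$. Consider every set of at most $8\Delta m$ synthetic points and every equally large set of real points. Substitute the latter for the former, in order, and run the learner. A run is specified by at most $16\Delta m$ out of fewer than $16m/w$ points, which gives the bound on the size.

For the analysis, let $D=d(h,G)$ and extend the real sample to an infinite sequence. Discard each synthetic point $x$ with probability $(1-G(x)/h(x))_+$. Mark each real point $x$ with probability $w(G(x)-h(x))_+/g(x)$.

If $D=0$, nothing is discarded. Otherwise, each real point is marked with probability $wD$, and marked points have density $(G-h)_+/D$. So replacing the discarded points by the first marked points produces $m$ independent samples from $\min(h,G)+(G-h)_+=G$.

In expectation, this discards $Dm$ points and reads at most $m/w$ real points. By Markov's inequality, this substitution is among those tried, except with probability $1/8+1/8$. The learner fails on it with probability at most $1/4$. ∎

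*Proof of Theorem 7.* Choose $f=\sum_iw_if_i\in\mathcal F^k$ whose weights are multiples of $1/\lceil k/\varepsilon\rceil$, such that $\rho=d(g,f)\le\mathrm{OPT}(\mathcal F^k,g)+2\varepsilon$. Ignore zero weights, so that $w_i\ge\varepsilon/(2k)$. We will achieve error $bC\rho+4\varepsilon$, which suffices after rescaling $\varepsilon$. We may assume that $C\rho\le1$.

Following [1], put
$$\rho_i=\int f_i\,(1-g/f)_+,\qquad G_i=f_i\min(1,g/f)+\frac{\rho_i}{\rho}(g-f)_+,$$
with $G_i=f_i$ if $\rho=0$. The $G_i$ are densities, and they satisfy $g=\sum_iw_iG_i$, $d(G_i,f_i)\le\rho_i$ and $\sum_iw_i\rho_i=\rho$.

Let $\Delta_i$ be $C\rho_i+\sqrt\varepsilon$, rounded up to a multiple of $\sqrt\varepsilon$ and capped at $1$. The algorithm tries all $(k/\varepsilon)^{O(k)}$ possible values of $(w_i,\Delta_i)_{i}$. For each guess, it sets
$$T=\sum_iw_i\Delta_i\ge\sqrt\varepsilon,\qquad\eta=T^2/120,\qquad\eta_i=\eta\max\big(1,1/(kw_i)\big),$$
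and performs the following steps.

> 1. For each $i$, apply Lemma 9 with weight $w_i$, an arbitrary $h$, $\Delta=1$ and accuracy $\sqrt\varepsilon$. This gives a rough list.
> 2. For each $h$ in that list, apply Lemma 9 with weight $w_i$, $\Delta=\Delta_i$ and accuracy $\eta_i$. The outputs form the $i$th fine list. If $\eta_i\ge1$, let the fine list consist of any one member of $\mathcal F$.
> 3. Add to the candidates every mixture $\sum_iw_i\hat G_i$ in which $\hat G_i$ belongs to the $i$th fine list.
>
> **Figure 2:** Generating the candidates for one guess.

Each application of Lemma 9 is repeated on $J=\lceil\log_2(4k/\delta)\rceil$ independent batches, and the lists are merged. The same $2J$ batches, $J$ for each of Steps 1 and 2, serve all guesses, all $i$ and all $h$. Finally, the algorithm applies Lemma 8 to all the candidates, using fresh samples.

*Sample size.* The base learner uses at most $\lambda\varepsilon^{-\alpha/2}\le\lambda\varepsilon^{1/2-\alpha}$ points in Step 1. In Step 2 it uses $m_i\le\lambda/\eta_i^\alpha\le kw_i\lambda/\eta^\alpha$ points. So batches of size $O(k\lambda/\varepsilon^{\alpha+1/2})$ suffice. Furthermore,
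$$\sum_i\Delta_im_i\le\frac{k\lambda T}{\eta^\alpha}=O(k\lambda T^{1-2\alpha})=O(k\lambda\varepsilon^{1/2-\alpha}).$$
Since $\log(e/(w_i\Delta_i))=O(\log(k/\varepsilon))$, the number $M$ of candidates satisfies
$$\log M=O\big(k\lambda\varepsilon^{1/2-\alpha}\log(k/\varepsilon)+k\log J\big).$$
Thus both the batches and the final selection fit within the stated bound.

*Accuracy.* Consider the correct guess. With probability at least $1-\delta/2$, for every $i$ the rough list contains a density within $\Delta_i$ of $G_i$, and the fine list contains one within $C\rho_i+\eta_i$ of $G_i$. Since $\sum_iw_i\eta_i\le2\eta$, some candidate is then within $C\rho+2\eta$ of $g$.

We have $T\le C\rho+2\sqrt\varepsilon$, so $2\eta\le(C\rho)^2/30+\varepsilon$. The function $b\gamma-\gamma^2/10$ is increasing on $[0,10]$. Hence Lemma 8, with failure probability $\delta/2$, gives
$$d(g,\hat g)\le b(C\rho+2\eta)-(C\rho)^2/10+\varepsilon\le bC\rho+4\varepsilon.$$
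If the base learner is proper, all candidates belong to $\mathcal F^k$, so the output for $b=3$ does too. ∎

## 5 Conclusions

In the general mixture theorem of [1], the constant $3$ is optimal for proper learning, and the factor $k\log k$ is necessary. The factor $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-3/2}$, up to a logarithm, and no further. The same exponent governs improper learning at its optimal factor $2C$.

Our sample lower bound concerns learners that attain the optimal factor, and it assumes $C\ge3$. We leave open the range $C<3$, as well as the gap between $\log k$ and $\log(k/\varepsilon)$ when $k$ is small.

## Appendix: Proof of Lemma 8

Let $p$ be a closest candidate, so that $d(g,p)=\gamma$. For any density $v$, we have pointwise
$$(g-v)_+\le(g-p)_++(p-v)_+.\tag{6}$$
At points where $v<p$, we also have
$$(g-v)_+=(g-v)+(v-g)_+\le(g-v)+\frac vp\,(p-g)_+.\tag{7}$$
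It suffices to prove the lemma with $O(\varepsilon)$ in place of $\varepsilon$.

**The case $b=3$.** We use Yatracos' minimum distance estimator [5] with twice as many sets. For each ordered pair $(p_1,p_2)$ of candidates, take the sets $\{p_2<p_1\}$ and $\{p_2<(1-d(p_1,p_2)/4)p_1\}$. Estimate all their masses within $\varepsilon$, and output the candidate $v$ whose largest discrepancy from the estimates is smallest. Then $|v(E)-g(E)|\le\gamma+2\varepsilon$ for each of these sets $E$.

Let $D=d(p,v)$, $E=\{v<p\}$ and $E'=\{v<(1-D/4)p\}$. Using (7) on $E$ and (6) elsewhere gives
$$d(g,v)\le3\gamma+2\varepsilon-\frac D4\int_{E'}(p-g)_+.$$
On $E\setminus E'$ we have $p-v\le Dp/4$, so $p(E')-v(E')\ge3D/4$. The last integral is therefore at least $3D/4-\gamma-2\varepsilon$.

If $D\ge1.8\gamma$, this gives $d(g,v)\le3\gamma-0.15\gamma^2+3\varepsilon$. Otherwise, $d(g,v)\le\gamma+D\le2.8\gamma\le3\gamma-\gamma^2/10$.

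**The case $b=2$.** We combine the Hedge algorithm [11] with the idea of defensive forecasting [12]. For a candidate $f$ and a density $v$, define
$$\phi_{f,v}=(1-v/f)_+,\qquad\omega_{f,v}=\min(1,\phi_{f,v}/\varepsilon),\qquad\psi_{f,v}=\phi_{f,v}+\omega_{f,v}\in[0,2].$$
All three functions are taken to be zero where $f=0$.

Take $f=p$ and drop the subscripts. Average (7) and (6) with weights $\omega$ and $1-\omega$. Since $(1-\omega)(p-v)_+\le\varepsilon p$, integration gives
$$d(g,v)\le\int\omega(g-v)+2\gamma-\int\phi\,(p-g)_++\varepsilon.$$
By the Cauchy–Schwarz inequality,
$$\int\phi\,(p-g)_+\ge\int\phi^2p-\int\phi\,(g-v)\ge d(p,v)^2-\int\phi\,(g-v).$$
Hence every density $v$ satisfies
$$d(g,v)\le2\gamma-d(p,v)^2+\varepsilon+\int\psi_{p,v}\,(g-v).\tag{8}$$

Next, we claim that for any positive probability weights $\pi$ on the candidates there is a density $v$ such that
$$\sum_f\pi_f\Big(\psi_{f,v}(x)-\int\psi_{f,v}\,v\Big)\le0\quad\text{for all }x.\tag{9}$$
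To see this, regard $\sum_f\pi_f\psi_{f,v}(x)$ as a function of the number $v(x)\ge0$. It is continuous, and it decreases strictly until it reaches $0$ at $\max_ff(x)$. For $\mu\in[0,2]$, let $v_\mu(x)$ be the least value at which it is at most $\mu$.

Then $v_\mu(x)$ is continuous in $\mu$, with $v_0=\max_ff$ and $v_2=0$. By dominated convergence, some $v_\mu$ is a density. For this density, the sum is at most $\mu$ everywhere and equals $\mu$ wherever $v_\mu>0$. This proves (9).

Now run Hedge for $n=O(\log(M/\delta)/\varepsilon^2)$ rounds, with the candidates as experts. In round $t$, choose $v^{(t)}$ satisfying (9) for the current weights. Then draw $x_t\sim g$ and give each expert $f$ the gain $\psi_{f,v^{(t)}}(x_t)-\int\psi_{f,v^{(t)}}v^{(t)}\in[-2,2]$.

By (9), the weighted gain is never positive. The regret bound of Hedge then implies that the total gain of $p$ is at most $O(\sqrt{n\log M})$. By Azuma's inequality, with probability $1-\delta$,
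$$\frac1n\sum_t\int\psi_{p,v^{(t)}}\,(g-v^{(t)})\le\varepsilon.$$
Output $\hat g=\frac1n\sum_tv^{(t)}$, and let $D=\frac1n\sum_td(p,v^{(t)})$. Convexity, (8) and the triangle inequality give
$$d(g,\hat g)\le\min\big(2\gamma-D^2+2\varepsilon,\ \gamma+D\big).$$
The first bound suffices if $D\ge\gamma/2$, and the second suffices otherwise. ∎

## References

[1] H. Ashtiani, S. Ben-David and A. Mehrabian. Sample-efficient learning of mixtures. AAAI 2018. arXiv:1706.01596.

[2] A. T. Suresh, A. Orlitsky, J. Acharya and A. Jafarpour. Near-optimal-sample estimators for spherical Gaussian mixtures. NIPS 2014.

[3] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[4] M. Afzali, H. Ashtiani and C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. arXiv:2309.03847.

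[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. COLT 2019. arXiv:1902.05876.

[7] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NIPS 2014.

[8] A. Aamand, M. Aliakbarpour, J. Y. Chen and S. Silwal. How fast can you find a good hypothesis? COLT 2026. arXiv:2509.03734.

[9] S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

[10] S. Ben-David, A. Bie, G. Kamath and T. Lechner. Distribution learnability and robustness. NeurIPS 2023. arXiv:2406.17814.

[11] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

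[12] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS 2005.
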